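# How much does the regenerative method lose? Sharp information bounds for extremes of Markov chains with an atom

Claude

*Autonomous unpublished manuscript*

## Abstract

The regenerative approach to extremes reduces each cycle of a Markov chain to its maximum and discards the transitions. This paper bounds the information lost in this way, for an arbitrary chain with a recurrent atom and an unknown kernel, observed over a given number of cycles. No reversibility, smoothness or moment of the cycle length is required.

The basis is a new inequality: every nonnegative square-integrable cycle maximum $M$ lies within squared $L^2$ distance $\mathbb E[M^2]/3$ of an additive functional, and $1/3$ is optimal. The empirical frequency of an exceedance of probability $p$ has efficiency at least $(1-p)(2+p)/3$, which is sharp for each $p$. Finite-sample minimax bounds with absolute constants follow.

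When the cycle maximum has a continuous and regularly varying tail, the regeneration-based Hill estimator has, on average over thresholds, the same efficiency as the exceedance frequency. This average is at least $2/3$, again sharply, and the efficiency exceeds $0.16$ at every sufficiently high threshold. The averaged bound also holds for the limiting influence functions of generalized Pareto, bias-corrected and Weissman estimators.

**Keywords and phrases:** regenerative Markov chain, cycle submaximum, information bound, Hill estimator, extremal index, sharp martingale inequality.

**AMS Mathematics Subject Classification:** 62G32, 62M05, 60G70, 60G42.

## 1 Introduction

In [3], Bertail, Clémençon and Tressou turned Rootzén's analysis of Markov extremes [16] into a statistical method. The path is cut at regeneration times, and procedures designed for i.i.d. data are applied to the maxima of the resulting cycles. They treat three targets: the tail of the maximum, the extremal index and the tail index. Confidence intervals are developed in [4].

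These results establish that the method is valid, but not that it makes good use of the data. As [3, §5.1] observes, it retains a single value per cycle. A competitor could fit the whole transition kernel and compute the law of the maximum from the fit. It would then learn from cycles that climb only part of the way to a high level, and recombine pieces of different cycles. The purpose of this paper is to find out how much any such competitor can gain.

Earlier work does not settle the matter. Empirical averages of functions of two consecutive states are efficient [13], but a maximum is not of that form, and rearranging regenerative paths can reduce variance [7]. For additive rewards on finite chains, Cheikhi and Russo [8] express the gain from fitting the kernel through a pooling coefficient, and show that it can be very large. Cheng and Weare [9] obtain exponential gains for rare events when short paths are started throughout the state space. They also observe numerically that the errors become exponentially large when the starting points follow the invariant law.

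For complete regeneration cycles, the gain turns out to obey universal bounds.

- For rare exceedance probabilities, and more generally for nonnegative increasing functions of the maximum that vanish below a high level, the variance can be divided by at most $3/2$. The constant is sharp (Theorems 2 and 4).
- The same sharp factor governs Hill's estimator on average over thresholds, when the tail is continuous and regularly varying (Theorems 6 and 7).
- A single coefficient $w(u)\in[0,1/3]$ describes the loss for all three targets of [3], after averaging in the case of the tail index. It tends to $0$ when extremes come without warning, and approaches $1/3$ for a queue in heavy traffic.

I know of no published bound of this kind for the maximum or the tail index. The proofs use Burkholder's method of special functions [6], energy estimates from the theory of BMO martingales [11], the van Trees inequality [12], and the formula for Müntz–Legendre functions [5]. The new ingredients are the special functions of §6.2 and the comparison across thresholds in §6.5.

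Section 2 fixes the model and defines efficiency. Section 3 contains the inequality for cycle maxima, and Section 4 its statistical consequences. Examples, including those that prove sharpness, are in Section 5. The remaining proofs are in Section 6.

## 2 On the regenerative approach and its efficiency

### 2.1 Markov chains with regeneration times

Let $X$ be a Markov chain with kernel $\Pi$ on a measurable space $E$. It starts from a distinguished state $\partial$, with $\{\partial\}$ measurable. The only standing assumption is that
$$\tau=\inf\{n\ge1:X_n=\partial\}<\infty\quad\text{almost surely.}$$
The cycle $(X_0,\dots,X_\tau)$ has law $\mathbb P$, and $\|\cdot\|$ is the norm of $L^2(\mathbb P)$. We write $\mathbb E_x$ when the chain starts from $x$ instead. The data are $l$ successive cycles, which are i.i.d.

For a measurable real function $f$, the *submaximum* and its tail are
$$\zeta=\max_{0<n<\tau}f(X_n),\qquad p_u=\mathbb P(\zeta>u),$$
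with $\max\emptyset=-\infty$.

**Remark 1 (Scope).** A chain with a recurrent atom $A$ takes this form after inserting $\partial$ behind each visit to $A$. This includes Nummelin's split chain [15]. Independent copies of a Markov path stopped at a finite hitting time or at a fixed horizon are also covered, with time included in the state if necessary.

### 2.2 The information bound

Call $h(x,y)$ *centered* if $\int h(x,y)\Pi(x,dy)=0$. A *tilt of radius* $\varepsilon$ is a family of kernels
$$\Pi_s(x,dy)=(1+s\,h(x,y))\,\Pi(x,dy),\qquad |s|\le\varepsilon,$$
with $h$ centered, $|h|\le1$, and almost surely finite cycles. Expectations under $\Pi_s$ are written $\mathbb E_s$. The score of one cycle at $s=0$ is $\sum_{n<\tau}h(X_n,X_{n+1})$.

Accordingly, let $\mathcal A$ be the closed subspace of $L^2(\mathbb P)$ formed by the *additive functionals*
$$c+\sum_{n<\tau}h(X_n,X_{n+1}),\qquad c\in\mathbb R,\quad h\text{ centered},\quad \mathbb E\sum_{n<\tau}h(X_n,X_{n+1})^2<\infty .$$
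For a cycle statistic $F\in L^2(\mathbb P)$, put
$$W(F)=\operatorname{dist}(F,\mathcal A)^2,\qquad V(F)=\operatorname{Var}F-W(F),\qquad \operatorname{eff}(F)=\frac{V(F)}{\operatorname{Var}F}. \tag{1}$$

The regenerative estimator of $\mathbb EF$ is the average over the cycles, with variance $\operatorname{Var}(F)/l$. The usual information bound for an unknown kernel is $V(F)/l$, because $V(F)$ is the squared norm of the projection of $F$ on the scores [13], [18, Ch. 25]. On a finite state space the bound is attained asymptotically by plugging in the empirical transition matrix. The efficiency of a nonlinear estimator means that of its influence function.

Let $\mathcal F_n=\sigma(X_0,\dots,X_n)$ and $D_n=\mathbb E[F|\mathcal F_{n+1}]-\mathbb E[F|\mathcal F_n]$. Then
$$W(F)=\min_k\ \mathbb E\sum_{n<\tau}\big(D_n-k(X_n,X_{n+1})\big)^2, \tag{2}$$
where $k$ runs over all measurable functions. Indeed, for centered $k$ this is orthogonality of martingale increments, and centering $k$ can only decrease the right side. Note also that $\sqrt W$ and $\sqrt V$ are seminorms bounded by $\|\cdot\|$.

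## 3 Hitting events and cycle submaxima

**Hitting events.** Fix a measurable set $B\subset E\setminus\{\partial\}$. Let $J_B$ indicate that the cycle visits $B$, and $I_n$ that it has done so by time $n$. Let $q(y)$ be the probability of reaching $B$ before $\partial$ from $y$, time zero included. Thus $q=1$ on $B$ and $q(\partial)=0$. Set
$$\bar q=\Pi q,\qquad \Delta(x,y)=q(y)-\bar q(x),\qquad \Delta_n=\Delta(X_n,X_{n+1}),\qquad \sigma^2(x)=\int\Delta(x,y)^2\,\Pi(x,dy).$$
Then $q=\bar q$ outside $B\cup\{\partial\}$, and $\bar q(\partial)=\mathbb EJ_B$.

Finally, let $m_i(dx)=\mathbb E\sum_{n<\tau}\mathbb I\{I_n=i,\ X_n\in dx\}$ for $i=0,1$, and $m=m_0+m_1$.

**Lemma 1.** *The martingale increments of $J_B$ are*
$$D_n=(1-I_n)\Delta_n,\qquad n<\tau, \tag{3}$$
*and for every $x$,*
$$\mathbb E_x\sum_{n<\tau}\Delta_n^2\le 1-(1-\bar q(x))^2 . \tag{4}$$
*Let $r=dm_0/dm\in[0,1]$ on $\{\sigma>0\}$, and $r=0$ elsewhere. The projection of $J_B$ on $\mathcal A$ is $\mathbb EJ_B+\sum_{n<\tau}r(X_n)\Delta_n$, and*
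$$W(J_B)=\int r(1-r)\,\sigma^2\,dm. \tag{5}$$

Information is therefore lost only at states that are visited both before and after an exceedance. The central result says that no kernel can make this loss large.

**Theorem 2.**

*(i) If $M=g(\zeta)\in L^2(\mathbb P)$, with $g$ nonnegative and nondecreasing, then*
$$W(M)\le\tfrac13\,\mathbb E[M^2]. \tag{6}$$

*(ii) If $p=p_u\in(0,1)$, then*
$$W(\mathbb I\{\zeta>u\})\le\frac{p-p^4}{3},\qquad\text{that is,}\qquad \operatorname{eff}(\mathbb I\{\zeta>u\})\ge\frac{(1-p)(2+p)}3 . \tag{7}$$

*(iii) If $F$ is a finite sum of variables as in (i), built from possibly different functions $f$, then $W(F)\le\frac23\mathbb E[F^2]$.*

*The constant in (6) is optimal. For every $p$, equality in (7) is approached by finite chains.*

Part (i) covers tail moments and stop-loss premiums such as $\mathbb E(\zeta-u)_+$. Since $(\mathbb EM)^2\le\mathbb P(M>0)\,\mathbb E[M^2]$, it gives
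$$\operatorname{eff}(M)\ge1-\frac1{3\,\mathbb P(M=0)}.$$
Part (iii) covers, for example, the total damage caused by the maxima reached at several sites. Its constant is not claimed to be sharp.

**The loss coefficient.** Define
$$w(u)=W(\mathbb I\{\zeta>u\})/p_u\in[0,1/3].$$
Say that an exceedance is *$\epsilon$-announced* if $\mathbb P(\zeta>u|\mathcal F_n)>\epsilon$ at some time strictly before the first exceedance of the cycle.

**Proposition 3.** *For every $\epsilon>0$,*
$$w(u)\le2\epsilon+\mathbb P(\text{the exceedance is $\epsilon$-announced}\mid\zeta>u).$$

## 4 Efficiency of regeneration-based methods for extremal events

### 4.1 Tail estimation based on submaxima

In extreme value statistics the threshold grows with the sample, so asymptotics for a fixed functional are not enough. The following bounds hold for all sample sizes, at every kernel.

**Theorem 4.**

*(i) Let $M=g(\zeta)$, with $g$ nondecreasing and $[0,1]$-valued. Suppose that $0<p=\mathbb P(M>0)\le1/2$. Put $K=l\,\mathbb E[M^2]$, and let $\bar M_l$ be the average of $M$ over the cycles. There is a tilt of radius at most $(1+K)^{-1/3}$ such that every estimator $\hat\psi$ based on the $l$ complete cycles satisfies*
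$$\sup_s\mathbb E_s(\hat\psi-\mathbb E_sM)^2\ \ge\ \Big(\frac23-p-CK^{-1/3}\Big)\sup_s\mathbb E_s(\bar M_l-\mathbb E_sM)^2, \tag{8}$$
*where $C$ is an absolute constant.*

*(ii) Let $p=p_u$ and $p'$ belong to $(0,1)$. There is a kernel $\Pi'$ with the same null sets as $\Pi$ and almost surely finite cycles, such that $\mathbb P'(\zeta>u)=p'$ and*
$$\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\big)^2\le\frac32\cdot\frac{(\sqrt p-\sqrt{p'})^2}{(1-\max(p,p'))^2}. \tag{9}$$

For an exceedance indicator, $K$ is the expected number of cycles that exceed the threshold.

**Remark 2 (No extrapolation from the Markov property alone).** Part (ii) remains informative when no exceedance is likely to be observed. Take $p'=2p$, and let $p\to0$ with $lp$ bounded. By (9), the Hellinger affinity between the two samples stays bounded away from zero, so no estimator has vanishing relative error under both kernels. This is compatible with [9], where the paths are deliberately started in rarely visited regions.

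**Remark 3 (Unobserved regeneration times).** Consider a split chain with small set $S$. Lower bounds for estimators that see the splitting variables apply a fortiori to those that do not. The tilts may perturb the minorization along with the kernel.

In the other direction, suppose that $\epsilon_u=\sup_{S}\bar q\to0$ for $B=\{f>u\}$. By the strong Markov property, a cycle contains more than $j$ excursions from $S$ exceeding $u$ with probability at most $p_u\epsilon_u^j$. The number of these observable excursions thus differs from $\mathbb I\{\zeta>u\}$ by $o(\sqrt{p_u})$ in $L^2$, and the two efficiencies differ by $o(1)$.

### 4.2 The extremal index

Let $S_u$ be the number of exceedances of $u$ in a cycle. The estimator of [3, §4.2] is the empirical version of $\theta_u=p_u/\mathbb ES_u$. Its influence function is proportional to $\mathbb I\{\zeta>u\}-\theta_uS_u$.

**Corollary 5.** *Suppose that $S_u\in L^2(\mathbb P)$, and let $c_u>0$ be the coefficient of variation of $S_u$ given $S_u>0$. The regenerative estimator of $\theta_u$ has efficiency*
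$$1-\frac{w(u)}{c_u^2}\ \ge\ 1-\frac1{3c_u^2}.$$

Indeed, the martingale increments of $S_u$ are functions of $(X_n,X_{n+1})$, so $S_u\in\mathcal A$. The variable $\mathbb I\{\zeta>u\}-\theta_uS_u$ therefore has $W=p_uw(u)$, while its variance is $p_uc_u^2$.

### 4.3 The regeneration-based Hill estimator and its relatives

The influence function of a tail index estimator changes sign, so (6) does not apply to it. A comparison across thresholds gets around this.

**Assumption C.** The function $u\mapsto p_u$ is continuous on some $[u_0,\infty)$ with $p_{u_0}>0$.

Set $t_0=-\log p_{u_0}$ and $\eta=-\log p_\zeta$. For $t\ge t_0$, let $u_t$ be the smallest level $u\ge u_0$ with $p_u=e^{-t}$. Then $\{\eta>t\}=\{\zeta>u_t\}$ almost surely. On this event, $\eta-t$ is standard exponential.

A *profile* is a function $g$ on $(0,\infty)$ with $\int_0^\infty g(z)^2e^{-z}dz=1$. It defines a statistic of norm one and a mean efficiency:
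$$F_t^g=e^{t/2}g(\eta-t)\,\mathbb I\{\eta>t\},\qquad \bar e_g(T)=\frac1T\int_{t_0}^{t_0+T}\operatorname{eff}(F_t^g)\,dt. \tag{10}$$
The profile $g=1$ gives the exceedance frequency. The following profiles are the limiting influence functions of standard estimators.

- *Likelihood profiles.* These are the normalized residuals of $z$ after projection, in $L^2(e^{-z}dz)$, on $1,e^{-\beta_1z},\dots,e^{-\beta_rz}$, for distinct nonzero $\beta_i>-1/2$. The case $r=0$ gives $z-1$, the profile of Hill's estimator [14]. The case $r=1$ gives the efficient score for the generalized Pareto shape $\xi=\beta_1$ [17]. It also gives the bias-corrected estimators of [2, 10] with known second-order exponent. We include $(z^2-4z+2)/2$, which corresponds to shape $\xi=0$.
- *Weissman profiles.* These are $g_L(z)=(1+L(z-1))/\sqrt{1+L^2}$ with $L\ge0$. They correspond to Pareto extrapolation to a level $e^L$ times rarer than the threshold [19].

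**Theorem 6.** *Suppose that Assumption C holds.*

*(i) For every likelihood profile, $\bar e_g(T)-\bar e_1(T)\to0$ as $T\to\infty$.*

*(ii) For every likelihood or Weissman profile, $\liminf_{T\to\infty}\bar e_g(T)\ge2/3$. The constant is optimal for each of them.*

*(iii) If $w(u_t)\to0$, then $\operatorname{eff}(F_t^g)\to1$ for every profile.*

For Hill's estimator this can be stated for the estimator itself. Define
$$\hat\xi_u=\frac{\sum_{j\le l}\log(\zeta_j/u)\,\mathbb I\{\zeta_j>u\}}{\sum_{j\le l}\mathbb I\{\zeta_j>u\}},\qquad \xi_u=\mathbb E[\log(\zeta/u)\mid\zeta>u].$$
The influence function is proportional to $H_u=(\log(\zeta/u)-\xi_u)\mathbb I\{\zeta>u\}$. Write $e(t)=\operatorname{eff}(H_{u_t})$, and $\xi_u(s)$ for the value of $\xi_u$ along a tilt.

**Theorem 7.** *Suppose that Assumption C holds and that $p_u$ is regularly varying with index $-1/\xi$, where $\xi>0$.*

*(i) As $T\to\infty$, $\frac1T\int_{t_0}^{t_0+T}e(t)\,dt=\bar e_1(T)+o(1)$. The lower limit is at least $2/3$, and this constant is optimal.*

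*(ii) Without averaging, $\liminf_{t\to\infty}e(t)>0.16$.*

*(iii) Let $l\to\infty$ and $t\to\infty$ with $K=le^{-t}\to\infty$, and put $u=u_t$. There are tilts of radius $K^{-1/3}$ along which $\sqrt K(\hat\xi_u-\xi_u(s))\Rightarrow\mathcal N(0,\xi^2)$ uniformly in $s$, while every estimator $\tilde\xi$ based on the complete cycles satisfies*
$$\sup_sK\,\mathbb E_s(\tilde\xi-\xi_u(s))^2\ge\xi^2e(t)-o(1).$$

**Remark 4 (Limits of the results).** Theorem 7 concerns the target $\xi_u$, hence the stochastic error of Hill's estimator. The bias $\xi_u-\xi$, which is made negligible in [3, Prop. 5], is not studied here. I do not know the best constant in (ii). No estimator attaining $V$ on a general state space is constructed.

## 5 Examples

### 5.1 Gradual extremes

**Sharpness of Theorem 2.** Take the simple symmetric walk on $\{0,\dots,d\}$ with $\partial=0$. From $0$ it jumps to $i$, and from $d$ it moves to $d-1$. Let $B=\{d\}$, so that $p=i/d$. For $0<x<d$ and $y=x/d$, the gambler's ruin formulas give
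$$m_0(x)=2d\min(p,y)(1-\max(p,y)),\qquad m_1(x)=2dpy,\qquad\sigma^2(x)=d^{-2}.$$
Let $d\to\infty$ with $i/d\to p$. By (5),
$$W(J_B)\to\int_0^p2yp(1-p)\,dy+\int_p^12py(1-y)\,dy=\frac{p-p^4}3 .$$
For $i=1$, the sum is exactly $W(J_B)=p(1-d^{-2})/3$. Thus (6) and (7) are sharp.

**Sharpness of Theorems 6 and 7.** Keep $i=1$. At the start of each cycle, draw a Pareto variable $Y\ge1$ and store it in the state. Let $f=Y$ when the walk is at $d$, and $f=0$ otherwise. Then $p_u=u^{-1/\xi}/d$ for $u\ge1$.

Each $F_t^g$ has the form $\phi(Y)J_B$. Minimizing (2) separately for each value of $Y$ gives
$$W(F_t^g)=\mathbb E[\phi(Y)^2]\,W(J_B)=\frac{1-d^{-2}}3$$
for every profile and every $t\ge t_0$.

**The M/M/1 queue.** Let $X$ be the jump chain of the queue length, with load $\rho<1$, $\partial=0$ and $B=\{x\ge d\}$. Here $q(x)=(\rho^{-x}-1)/(\rho^{-d}-1)$ for $x\le d$.

For $0<x<d$, reversal of the cycle gives $r(x)=1-q(x)$. Also $m(x)=(1+\rho)\rho^{x-1}$, whence $m(x)\sigma^2(x)=p\,(q(x+1)-q(x-1))$. Therefore
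$$w=\sum_{x=1}^{d-1}q(x)(1-q(x))\big(q(x+1)-q(x-1)\big)\xrightarrow[d\to\infty]{}\frac{\rho}{1+\rho+\rho^2}.$$
The limiting efficiency decreases from $1$ in light traffic to $2/3$ in heavy traffic.

### 5.2 Sudden extremes

Consider waiting times $X_{n+1}=(X_n+U_{n+1})_+$, with $\partial=0$ and $f(x)=x$. The $U_n$ are i.i.d. with a continuous law, a finite negative mean and a regularly varying right tail. This includes the M/Pareto/1 queue simulated in [3].

By [1, Thm. 2.1], $p_u\sim\mathbb E[\tau]\,\mathbb P(U_1>u)$. For $c\le u$, the probability that a cycle stays in $[0,c]$ until it jumps above $u$ is at least
$$\mathbb P(U_1>u)\ \mathbb E\#\{n<\tau:\max_{j\le n}X_j\le c\}.$$
The last expectation increases to $\mathbb E\tau$ as $c\to\infty$. For fixed $c$ and $\epsilon$, such exceedances are not $\epsilon$-announced once $u$ is large, because $\sup_{x\le c}\bar q(x)=\bar q(c)\to0$.

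Proposition 3 now gives $w(u)\to0$. By Theorem 6(iii) and (15) below, the exceedance frequency and the Hill estimator of the submaximum tail are both asymptotically fully efficient.

## 6 Technical proofs

### 6.1 Proof of Lemma 1

On $\{n<\tau\}$, the Markov property gives
$$\mathbb E[J_B|\mathcal F_n]=I_n+(1-I_n)\bar q(X_n),\qquad \mathbb E[J_B|\mathcal F_{n+1}]=I_n+(1-I_n)q(X_{n+1}).$$
This proves (3).

Next, $\sigma^2=\Pi[(1-q)^2]-(1-\bar q)^2$, and $(1-q)^2\le(1-\bar q)^2$ outside $\partial$. Summing over $n<\tau\wedge N$ and telescoping gives (4) as $N\to\infty$.

In particular $\int\sigma^2dm\le1$, so $m$ is $\sigma$-finite on $\{\sigma>0\}$ and $r$ is well defined. On this set, the expression in (2) is the integral of $r(\Delta-k)^2+(1-r)k^2$ against $m(dx)\Pi(x,dy)$. Elsewhere $k=0$ contributes nothing. The minimizer is thus the centered function $k=r\Delta$, and (5) follows. ∎

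### 6.2 Proof of Theorem 2

Let $\Theta$ be independent of the chain, with density $2(1-t)$ on $[0,1]$. Taylor's formula for a $C^2$ function $U$ reads
$$U(x+v)-U(x)-\nabla U(x)\cdot v=\mathbb E\big[\tfrac12D^2U(x+\Theta v)(v,v)\big].$$
For a set $B$, define
$$R_n=(\bar q(X_n)+\Theta\Delta_n-I_n)\,\Delta_n .$$
Then $|R_n|\le|\Delta_n|$. By (3), for each value of $\Theta$, the difference $D_n-R_n$ is a function of $(X_n,X_{n+1})$. In the next lemma, primes refer to a second set $B'$, with the same $\Theta$.

**Lemma 8.** *One has $\mathbb E\sum_{n<\tau}R_nR_n'\le\frac23\mathbb E[J_BJ_{B'}]$. If $B'\subset B$, the constant can be replaced by $\frac13$.*

*Proof.* The polynomial $Q(a,b)=a^2b^2/6$ satisfies, for all real $a,b$ and $v=(v_1,v_2)$,
$$\tfrac12D^2Q(a,b)(v,v)=ab\,v_1v_2+\tfrac16(bv_1-av_2)^2\ \ge\ ab\,v_1v_2 .$$
For $i,j\in\{0,1\}$, put
$$y_i(a)=i+(a-i)^2,\qquad U_{ij}(a,b)=\tfrac16\,y_i(a)y_j(b).$$
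This is $Q(a-i,b-j)$ plus a convex function. Hence
$$\tfrac12D^2U_{ij}(a,b)(v,v)\ge(a-i)(b-j)\,v_1v_2. \tag{11}$$

For $n<\tau$, let
$$Y_n=U_{I_nI_n'}\big(\bar q(X_n),\bar q'(X_n)\big),\qquad Y_n^+=U_{I_nI_n'}\big(q(X_{n+1}),q'(X_{n+1})\big).$$
Apply Taylor's formula with $v=(\Delta_n,\Delta_n')$, which has conditional mean zero. By (11),
$$\mathbb E[R_nR_n'|\mathcal F_n]\le\mathbb E[Y_n^+-Y_n|\mathcal F_n]\quad\text{on }\{n<\tau\}.$$

We claim that $Y_n^+\le Y_{n+1}$ when $n+1<\tau$. If $X_{n+1}\notin B$, the factor $y$ belonging to $B$ is unchanged. If $X_{n+1}\in B$, it passes from $y_{I_n}(1)=1$ to $y_1(\bar q(X_{n+1}))\ge1$. The same holds for $B'$, and the claim follows.

Sum over $n<\tau\wedge N$ and let $N\to\infty$. This is justified by (4) and the boundedness of the $U_{ij}$ on $[0,1]^2$. We obtain
$$\mathbb E\sum_{n<\tau}R_nR_n'\le\mathbb E[Y_{\tau-1}^+]-Y_0 . \tag{12}$$
Here $Y_0\ge0$. Since $q(\partial)=q'(\partial)=0$, we have $Y^+_{\tau-1}=\frac23J_BJ_{B'}$. This proves the first assertion.

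If $B'\subset B$, replace $U_{11}$ by
$$U_{11}(a,b)=\tfrac16+Q(a-1,b-1).$$
Inequality (11) still holds. Since $I_n'\le I_n$, the inequality $Y_n^+\le Y_{n+1}$ needs rechecking only when $I'_{n+1}=1$. In that case $Y_{n+1}\ge1/6$, and there are three possibilities.

- If $X_{n+1}\notin B$, then $Y_n^+=Y_{n+1}$.
- If $X_{n+1}\in B'$, then $Y_n^+=U_{I_nI_n'}(1,1)=1/6$.
- If $X_{n+1}\in B\setminus B'$, then $I_n=I_n'=1$ already, and $Y_n^+=U_{11}(1,q'(X_{n+1}))=1/6$.

So (12) holds again, now with $Y_{\tau-1}^+=\frac13J_BJ_{B'}$. ∎

*Parts (i) and (iii).* Let $F=\sum_ic_iJ_{B_i}$ be a finite sum with $c_i\ge0$. Apply (2) for each value of $\Theta$ and average. This gives
$$W(F)\le\sum_{i,j}c_ic_j\,\mathbb E\sum_{n<\tau}R_n^{(i)}R_n^{(j)} .$$
By Lemma 8, the right side is at most $\frac23\mathbb E[F^2]$, and at most $\frac13\mathbb E[F^2]$ if the sets are nested.

Subtracting $g(-\infty)$ from $g$ leaves $W$ unchanged and reduces the second moment, so assume that $g(-\infty)=0$. Then $g(\zeta)$ is an $L^2$ limit of sums of the above form, with nested sets $B_i=\{g\circ f>y_i\}\setminus\{\partial\}$. Both parts follow by continuity of $W$.

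*Part (ii).* Take $B=\{f>u\}\setminus\{\partial\}$, and use instead
$$R_n=\big(\max(\bar q(X_n)+\Theta\Delta_n,\,p)-I_n\big)\Delta_n .$$
Again $W(J_B)\le\mathbb E\sum_{n<\tau}R_n^2$. Define $U_0,U_1$ on $[0,1]$ by
$$\tfrac12U_i''(y)=(\max(y,p)-i)^2,\qquad U_0(0)=U_0(1)=0,\qquad U_1(1)=U_1'(1)=0.$$
On a visit to $B$, the value passes from $U_{I_n}(1)=0$ to $U_1(\bar q)\ge0$. The argument leading to (12) therefore gives $W(J_B)\le pU_1(0)-U_0(p)$. Now
$$U_1(0)=2\int_0^1y(1-\max(y,p))^2dy,$$
$$-U_0(p)=2\int_0^1\min(y,p)(1-\max(y,p))\max(y,p)^2dy .$$
Consequently
$$W(J_B)\le\int_0^p2yp(1-p)\,dy+\int_p^12py(1-y)\,dy=\frac{p-p^4}3 .$$
Sharpness was shown in §5.1. ∎

### 6.3 Proof of Proposition 3

In (2), take $k(x,y)=\mathbb I\{\bar q(x)\le\epsilon\}\Delta(x,y)$. Then
$$W(J_B)\le\mathbb E\sum_{n<\tau}\mathbb I\{I_n=0,\ \bar q(X_n)>\epsilon\}\Delta_n^2+\mathbb E\sum_{n<\tau}\mathbb I\{I_n=1,\ \bar q(X_n)\le\epsilon\}\Delta_n^2 .$$
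In each sum, condition on the first time its indicator equals one.

For the first sum, (3) bounds the conditional expectation by $\bar q(1-\bar q)\le\bar q$, and $\bar q$ is the conditional probability of an exceedance. This sum thus contributes at most the probability of an $\epsilon$-announced exceedance.

For the second sum, the time in question exists with probability at most $p_u$. By (4), the conditional expectation is at most $2\epsilon$. Dividing by $p_u$ completes the proof. ∎

### 6.4 Proof of Theorem 4

We first show that the least favorable tilts obey bounds that do not depend on the chain.

**Lemma 9.** *Let $F_0=\sum_ic_iJ_{B_i}$ be a finite sum with $\sum_i|c_i|\le1$. Let $Z$ be the projection of $F_0-\mathbb EF_0$ on $\mathcal A$, and $v=\|Z\|^2=V(F_0)$. There is a tilt of radius $1/4$ whose one-cycle likelihood ratio $L_s$ is continuously differentiable in $L^2(\mathbb P)$, and*
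$$\|L_s-1\|\le2|s|\sqrt v,\qquad\|\dot L_s-Z\|\le12|s|\sqrt v,\qquad \mathcal I(s)\le(1+6|s|)\,v, \tag{13}$$
*where $\mathcal I(s)$ is the Fisher information of one cycle.*

*Proof.* By Lemma 1, $Z=\sum_{n<\tau}h_n$, where $h_n=h(X_n,X_{n+1})$ and $h=\sum_ic_ir^{(i)}\Delta^{(i)}$. This function is centered, and $h^2\le\sum_i|c_i|(\Delta^{(i)})^2\le1$.

Put $a(x)=\int h(x,y)^2\Pi(x,dy)$ and $A=\sum_{n<\tau}a(X_n)$. Then $\mathbb EA=v$, and (4) gives $\mathbb E_xA\le1$ for every $x$. Writing an adapted, nonnegative, nondecreasing process $G$ as the sum of its increments, we deduce from the Markov property that
$$\mathbb E\sum_{n<\tau}G_n\,a(X_n)\le\mathbb EG_\infty .$$
Taking $G_n=\sum_{j\le n,\,j<\tau}a(X_j)$ yields $\mathbb EA^2\le2v$.

Define martingales by
$$Z_n^{(1)}=\sum_{i<n\wedge\tau}h_i,\qquad Z_n^{(j+1)}=\sum_{i<n\wedge\tau}Z_i^{(j)}h_i.$$
Take $G_n=\max_{i\le n}(Z_i^{(j)})^2$ and use Doob's inequality. This gives $\|Z_\infty^{(j+1)}\|\le2\|Z_\infty^{(j)}\|$, so $\|Z_\infty^{(j)}\|\le2^{j-1}\sqrt v$. The expansion
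$$L_s=\prod_{n<\tau}(1+sh_n)=1+\sum_{j\ge1}s^jZ_\infty^{(j)}$$
therefore converges in $L^2$ for $|s|<1/2$. It gives the first two bounds in (13). It also gives $\mathbb EL_s=1$, so cycles are almost surely finite under $\Pi_s$.

Under $\Pi_s$, the score $\sum_{n<\tau}h_n/(1+sh_n)$ is a sum of martingale differences. Hence
$$\mathcal I(s)\le\frac{\mathbb E_sA}{1-|s|}\le\frac{v+\|L_s-1\|\,\|A\|}{1-|s|}\le(1+6|s|)v.\qquad∎$$

We use the van Trees inequality [12] with the prior $\varepsilon^{-1}\cos^2(\pi s/2\varepsilon)$. It applies because $L_s$ is a positive polynomial in $s$ for each cycle, with bounded Fisher information. If $\psi$ is continuously differentiable and $\psi'\ge b\ge0$ on $[-\varepsilon,\varepsilon]$, it states that
$$\sup_{|s|\le\varepsilon}\mathbb E_s(\hat\psi-\psi(s))^2\ge\frac{b^2}{l\sup_{|s|\le\varepsilon}\mathcal I(s)+\pi^2/\varepsilon^2}. \tag{14}$$

*Part (i).* We may assume that $K\ge1$, by enlarging $C$. All implied constants below are absolute. By (6),
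$$V(M)\ge(\tfrac23-p)\|M\|^2\ge\|M\|^2/6 .$$
Let $\varepsilon=c(1+K)^{-1/3}$, with $c>0$ a small absolute constant. Apply Lemma 9 to $F_0=k^{-1}\sum_{i=1}^k\mathbb I\{M>i/k\}$, where $k$ is so large that $\|F_0-M\|\le\varepsilon\|M\|$.

Then $v=V(M)(1+O(\varepsilon))$. For $|s|\le\varepsilon$, the function $\psi(s)=\mathbb E_sM$ satisfies
$$\psi'(s)=\mathbb E[M\dot L_s]=\mathbb E[F_0Z]+O(\varepsilon\|M\|^2)=V(M)(1+O(\varepsilon)).$$
Since $lV(M)\ge K/6$, the right side of (14) is at least $(1-O(K^{-1/3}))V(M)/l$.

On the other hand, the risk of $\bar M_l$ is at most $\mathbb E_s[M^2]/l$. Since $M\le1$, (13) gives $\mathbb E_s[M^2]\le(1+O(\varepsilon))\|M\|^2$. This proves (8).

*Part (ii).* Assume that $p'\ne p$, and fix a small $\delta>0$. Suppose that the current kernel has an exceedance probability $y$ between $p$ and $p'$. Apply Lemma 9 to this kernel, with $F_0=\mathbb I\{\zeta>u\}$. By (7),
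$$v\ge v_*(y):=y(1-y)^2(2+y)/3,$$
which is bounded below between $p$ and $p'$.

A tilt with $|s|\le\delta$ changes $y$ by $sv(1+O(\delta))$. Its Hellinger length satisfies
$$\|\sqrt{L_s}-1\|\le\tfrac12\Big|\int_0^s\sqrt{\mathcal I}\,\Big|\le\tfrac12|s|\sqrt v\,(1+O(\delta)).$$
Here the implied constants depend only on $p$ and $p'$.

Repeat such steps with $s=\pm\delta$, shortening the last one so as to land on $p'$. Finitely many steps suffice. By the triangle inequality, as $\delta\to0$ the total Hellinger distance is at most
$$\tfrac12\Big|\int_p^{p'}v_*(y)^{-1/2}dy\Big|+o(1).$$
The inequality $v_*(y)>\frac23y(1-\max(p,p'))^2$ is strict, so (9) holds for small $\delta$. ∎

### 6.5 Proof of Theorem 6

For a profile $g$, let $\hat g(\lambda)=\int_0^\infty g(z)e^{-\lambda z}dz$. On the line $\operatorname{Re}\lambda=1/2$, this is understood as the Fourier transform of the unit vector $\varphi(z)=g(z)e^{-z/2}\mathbb I\{z>0\}$ of $L^2(\mathbb R)$. The mean loss depends only on its modulus.

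**Lemma 10.** *If two profiles $g$ and $g_*$ satisfy $|\hat g|=|\hat g_*|$ almost everywhere on $\operatorname{Re}\lambda=1/2$, then*
$$\frac1T\int_{t_0}^{t_0+T}\big(W(F_t^g)-W(F_t^{g_*})\big)\,dt\to0 .$$

*Proof.* We use complex scalars. For $\phi\in L^2(\mathbb R)$, let $\mathcal J\phi$ be the component of $e^{\eta/2}\phi(\eta)\mathbb I\{\eta>t_0\}$ orthogonal to $\mathcal A$. The map $\mathcal J$ is a linear contraction into $L^2(\mathbb P)$.

Put $x(t)=\mathcal J[\varphi(\cdot-t)]$, and define $x_*(t)$ from $g_*$ likewise. Both have norm at most one, and $\|x(t)\|^2=W(F_t^g)$ for $t\ge t_0$.

The Fourier transform of $\varphi$ equals that of $\varphi_*$ times a function of modulus one. Truncate this function to a large interval and convolve it with a Fejér kernel. For any $\delta>0$, this produces a continuous $\kappa$, supported in some $[-R,R]$, whose Fourier transform is bounded by one and which satisfies $\|\kappa*\varphi_*-\varphi\|_{L^2(\mathbb R)}\le\delta$. Hence
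$$\Big\|x(t)-\int\kappa(s)\,x_*(t+s)\,ds\Big\|\le\delta\quad\text{for all }t.$$

Apply Plancherel's theorem for Hilbert-valued functions to $x_*$ restricted to $[t_0-R,t_0+T+R]$. It gives
$$\Big(\frac1T\int_{t_0}^{t_0+T}\|x\|^2\Big)^{1/2}\le\delta+\Big(\frac1T\int_{t_0}^{t_0+T}\|x_*\|^2+\frac{2R}T\Big)^{1/2}.$$
The same argument applies with the profiles exchanged. Let $T\to\infty$ and then $\delta\to0$. ∎

For any profile, $(\mathbb EF_t^g)^2\le e^{-t}$. Therefore $\operatorname{eff}(F_t^g)=1-W(F_t^g)+O(e^{-t})$.

*Part (i).* A likelihood profile is a combination of $1$, $z$ and the $e^{-\beta_iz}$. Its transform is thus a rational function with denominator $\lambda^2\prod_i(\lambda+\beta_i)$ and numerator of degree at most $r+1$. The orthogonality conditions say that it vanishes at $1$ and at each $1+\beta_i$. Consequently
$$\hat g(\lambda)=\frac c\lambda\cdot\frac{\lambda-1}{\lambda}\prod_{i=1}^r\frac{\lambda-1-\beta_i}{\lambda+\beta_i}.$$
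On $\operatorname{Re}\lambda=1/2$, all factors after the first have modulus one. The profile $1$ has transform $1/\lambda$, so Plancherel's theorem forces $|c|=1$.

The remaining profile $(z^2-4z+2)/2$ has transform $(\lambda-1)^2/\lambda^3$, of the same modulus. Lemma 10 with $g_*=1$ proves (i).

*Part (ii).* If $g$ is nonnegative and nondecreasing, (6) gives $W(F_t^g)\le1/3$. This covers $g=1$, and hence the likelihood profiles by (i). It also covers $g_L$ for $L\le1$.

For $L>1$, put $b=(1-\lambda)/\lambda$, which has modulus one on the line. Since $|1+Lb|=|L+b|$, we have $|\hat g_L|=|\hat g_{1/L}|$ there, and Lemma 10 applies. Sharpness was shown in §5.1.

*Part (iii).* If $g=\sum_ic_i\mathbb I\{z>z_i\}$ is a step function, then $F_t^g=\sum_ic_ie^{-z_i/2}F^1_{t+z_i}$. Since $W(F_t^1)=w(u_t)\to0$ and $\sqrt W$ is a seminorm, $W(F_t^g)\to0$. Step functions are dense and $g\mapsto F_t^g$ is an isometry, so the general case follows. ∎

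### 6.6 Proof of Theorem 7

Let $g(z)=z-1$, $u=u_t$ and $p=e^{-t}$. By regular variation, $\log(u_{t+z}/u_t)\to\xi z$ as $t\to\infty$. Potter's bounds give $0\le\log(u_{t+z}/u_t)\le1+2\xi z$ for all $z\ge0$, once $t$ is large. Also $\zeta=u_\eta$ almost surely on $\{\eta>t_0\}$.

Write $J=\mathbb I\{\zeta>u\}$ and $Y=J\log(\zeta/u)$. Dominated convergence yields
$$\mathbb E[Y^j]=p\,(j!\,\xi^j+o(1))\quad(j\ge1),\qquad \big\|H_u/(\xi\sqrt p)-F_t^g\big\|\to0. \tag{15}$$
Thus $e(t)=V(F_t^g)+o(1)$. Part (i) follows from Theorem 6 and §5.1.

*Part (ii).* The variable $F=F_t^g$ is centered and has norm one. Its positive part has squared norm $2/\mathrm e$, so the angle between $F$ and $F_+$ is $\arccos\sqrt{2/\mathrm e}$.

The variable $F_+$ is a nonnegative nondecreasing function of $\zeta$. By (6), its angle with $\mathcal A$ is at most $\arccos\sqrt{2/3}$. The triangle inequality for angles gives
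$$V(F)\ge\cos^2\Big(\arccos\sqrt{2/\mathrm e}+\arccos\sqrt{2/3}\Big)=\frac{(2-\sqrt{\mathrm e-2})^2}{3\mathrm e}>0.16 .$$

*Part (iii).* Fix a small $\delta>0$. Choose a step profile $g_0=\sum_ic_i\mathbb I\{z>z_i\}$ within $\delta$ of $g$, and put $b=\sum_i|c_i|$. Apply Lemma 9 to $F_0=b^{-1}\sqrt p\,F_t^{g_0}$, and restrict the tilt to $|s|\le\varepsilon=K^{-1/3}$.

The score is $Z=b^{-1}\sqrt p\,Z_t$, where $Z_t$ is the centered projection of $F_t^{g_0}$ on $\mathcal A$. Both $\|Z_t\|^2$ and $\mathbb E[F_t^gZ_t]$ equal $e(t)+O(\delta)+o(1)$, with an absolute constant in $O(\delta)$.

Let $G$ be any of $J,Y,Y^2,Y^3,Y^4$. Then $\|G\|=O(\sqrt p)$ by (15). Hence (13) gives, uniformly in $s$,
$$\mathbb E_sG=\mathbb EG+O(\varepsilon p),\qquad \frac{d}{ds}\mathbb E_sG=\mathbb E[GZ]+O(\varepsilon p).$$

Under $\Pi_s$, the centered variable $Y-\xi_u(s)J$ therefore has variance $p(\xi^2+o(1))$ and fourth moment $O(p)$. The number of exceeding cycles, divided by $K$, tends to one in probability. Lyapunov's theorem gives the uniform normal limit.

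Differentiating $\xi_u(s)=\mathbb E_sY/\mathbb E_sJ$, we obtain
$$\xi_u'(s)=\frac{\mathbb E[H_uZ]}p+O(\varepsilon)=\frac\xi b\big(e(t)+O(\delta)+o(1)\big).$$
Moreover,
$$l\sup_s\mathcal I(s)+\frac{\pi^2}{\varepsilon^2}\le\frac K{b^2}\big(e(t)+O(\delta)+o(1)\big).$$
By part (ii), $e(t)$ is eventually bounded away from zero. So (14) bounds the maximal risk below by $K^{-1}\xi^2\big(e(t)-O(\delta)-o(1)\big)$. Letting $\delta$ decrease to zero slowly enough completes the proof. ∎

## References

[1] S. Asmussen. Subexponential asymptotics for stochastic processes: extremal behavior, stationary distributions and first passage probabilities. *Ann. Appl. Probab.*, 8:354–374, 1998.

[2] J. Beirlant, G. Dierckx, Y. Goegebeur, and G. Matthys. Tail index estimation and an exponential regression model. *Extremes*, 2:177–200, 1999.

[3] P. Bertail, S. Clémençon, and J. Tressou. Extreme values statistics for Markov chains via the (pseudo-) regenerative method. *Extremes*, 12:327–360, 2009. Numbering follows the preprint of May 2008.

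[4] P. Bertail, S. Clémençon, and J. Tressou. Regenerative block-bootstrap confidence intervals for tail and extremal indexes. *Electron. J. Stat.*, 7:1224–1248, 2013.

[5] P. Borwein, T. Erdélyi, and J. Zhang. Müntz systems and orthogonal Müntz–Legendre polynomials. *Trans. Amer. Math. Soc.*, 342:523–542, 1994.

[6] D.L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 12:647–702, 1984.

[7] J.M. Calvin and M.K. Nakayama. Using permutations in regenerative simulations to reduce variance. *ACM Trans. Model. Comput. Simul.*, 8:153–193, 1998.

[8] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. In *Proc. ICML*, 2023. arXiv:2301.13289.

[9] X. Cheng and J. Weare. The surprising efficiency of temporal difference learning for rare event prediction. In *Proc. NeurIPS*, 2024. arXiv:2405.17638.

[10] A. Feuerverger and P. Hall. Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.*, 27:760–781, 1999.

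[11] A.M. Garsia. *Martingale Inequalities*. Benjamin, 1973.

[12] R.D. Gill and B.Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[13] P.E. Greenwood and W. Wefelmeyer. Efficiency of empirical estimators for Markov chains. *Ann. Statist.*, 23:132–143, 1995.

[14] B.M. Hill. A simple general approach to inference about the tail of a distribution. *Ann. Statist.*, 3:1163–1174, 1975.

[15] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43:309–318, 1978.

[16] H. Rootzén. Maxima and exceedances of stationary Markov chains. *Adv. Appl. Probab.*, 20:371–390, 1988.

[17] R.L. Smith. Estimating tails of probability distributions. *Ann. Statist.*, 15:1174–1207, 1987.

[18] A.W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[19] I. Weissman. Estimation of parameters and large quantiles based on the k largest observations. *J. Amer. Statist. Assoc.*, 73:812–815, 1978.
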